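\documentclass[11pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\begin{document}
\title{Pathwise Oscillations of a Binary Search Scheme at Low Prevalence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Specimens arrive one after another and are contaminated independently with probability $p$. Let $T(M)$ be the number of pooled tests that Papanicolaou's binary search scheme spends on the first $M$ of them. We study the path $M\mapsto T(M)$ on a window $N\le M<N+H$, where $N\to\infty$ and $p\sim aN^{-\beta}$, and show that it is far from monotone.

For $\beta=1$ and $H=N^{\gamma+o(1)}=o(N)$, the values $T(M)/\log_2N$ asymptotically fill an interval. Its endpoints are determined by $\gamma$ and by the Gilbert--Varshamov distance at rate $1/K$, where $K$ is the number of contaminated specimens. For $0<\beta<1$ and $H\le N/(\ln N)^4$, the centered path is a logarithmically correlated field. If, moreover, $H\to\infty$ and $H=O(1/p)$, the largest drop of $T$ in the window is
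$\sqrt{2Np/\ln 2}\,\big(\ln H-\frac34\ln\ln H+O_{\mathbb P}(1)\big)$.
If instead $H\ge N^{\beta+\varepsilon}$, we find the extremes of the centered path to the same precision, and the coefficient $3/4$ becomes $1/4$.
\end{abstract}
\textbf{Keywords.} Adaptive group testing; binary search scheme; sample paths; logarithmically correlated field; Gilbert--Varshamov bound; asymptotics.\\\\
\textbf{2020 AMS Mathematics Subject Classification.} 60C05; 60G70; 68W40.

\section{Introduction}
Consider a row of specimens waiting to be screened. We write $\xi_i=1$ if the $i$-th specimen is contaminated and $\xi_i=0$ if it is clean. The $\xi_i$ are independent, with $\mathbb P\{\xi_i=1\}=p$ and $q:=1-p$. A test applied to a group of specimens reveals whether the group is contaminated, that is, whether it has a contaminated member. Testing in groups goes back to Dorfman \cite{Do} and to Sobel and Groll \cite{SG}; see \cite{AJS} for a survey.

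The binary search scheme of \cite{P1}, \cite{P2} handles a batch consisting of the first $M$ specimens as follows. The whole batch is tested first. Every contaminated group of size $b\ge2$ is cut into a left half of size $\lfloor b/2\rfloor$ and a right half of size $\lceil b/2\rceil$, and the left half is tested. The right half is tested only if the left half is contaminated, since otherwise its status is already known. (This saving is spelled out in \cite{P1} and is built into the formulas of \cite{P2}.) The total number of tests is denoted by
\[
T(M)=T_M(\xi_1,\ldots,\xi_M).
\]

For fixed $p$, Papanicolaou \cite{P1} obtained formulas for the mean and the variance of $T(N)$ and proved a central limit theorem. In \cite{P2} he studied the mean and the variance when $p\sim aN^{-\beta}$. For related procedures, the expected cost is analyzed in \cite{ZP} and the distribution of the cost in \cite{SC}. These results describe the law of the cost for one batch size at a time.

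In \cite{P2}, however, all the variables $T(M)$ are defined from a single sequence $\xi_1,\xi_2,\ldots$, and so one may ask: \emph{how does the number of tests change as further specimens join a given batch?} It is stated in the introduction of \cite{P2} that $T(M)\le T(M+1)$ always. This is not so, since
\[
T_5(0,0,0,1,0)=5,\qquad T_6(0,0,0,1,0,0)=4 .
\]
Indeed, after the initial test the first search examines $\{1,2\},\{3\},\{4\},\{5\}$, while the second examines $\{1,2,3\},\{4\},\{5,6\}$. The stochastic inequality $T(M)\le_{st}T(M+1)$, which is what \cite{P2} uses, is correct (see Section 2). As far as we know, the path $M\mapsto T(M)$ has not otherwise been studied.

\medskip

In the present work we determine the size of its oscillations on the window
\[
\mathcal H:=\{N,N+1,\ldots,N+H-1\},
\]
where $N\to\infty$ and $p\sim aN^{-\beta}$ for a fixed $a>0$. The same $p$ and the same specimens are used for every $M\in\mathcal H$. Notice that if $H=o(1/p)$, then with probability tending to $1$ all the added specimens are clean. They affect the cost only by moving the places at which the batch is cut.

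Let first $\beta=1$ and $H=N^{\gamma+o(1)}=o(N)$. If $K\ge1$ specimens are contaminated, the values $T(M)/\log_2N$ asymptotically fill the interval with endpoints
\[
\frac{3K}2\pm\gamma K\left(\frac12-\delta_K\right),
\]
where $\delta_K$ is the Gilbert--Varshamov distance \cite{Gi}, \cite{Va} for binary codes of rate $1/K$ (Proposition 1). Thus, for $\gamma>0$, clean specimens change the leading term of the cost, in both directions.

Let now $0<\beta<1$ and $H\le N/(\ln N)^4$. Proposition 2 shows that the variance of $T(M+d)-T(M)$ grows like $(Np/2)\log_2d$ until $d$ reaches $1/p$, with an error of only $O(Np)$. From this we obtain the extremes of the centered path up to $O_{\mathbb P}(\sqrt{Np})$ in two ranges (Proposition 3). When $H\to\infty$ and $H=O(1/p)$ they are proportional to $\ln H-\frac34\ln\ln H$, and when $H\ge N^{\beta+\varepsilon}$ they are proportional to $\ln H-\frac14\ln\ln H$. Proposition 3A gives the largest drop of $T$ in the first range.

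The coefficient $3/4$ is the one found by Bramson \cite{B} for branching Brownian motion, and predicted in \cite{FHK} for random matrices and the zeta function. Its change to $1/4$ on long intervals was studied for a random model of the zeta function in \cite{ADH}. Our main task is to find this structure in the search scheme. To pass from Proposition 2 to the extremes we use a normal approximation from \cite{CCK} and a theorem on Gaussian fields from \cite{DRZ}, both stated below.

\section{Asymptotics of the oscillations of $T(M)$}
Throughout, $1\le H\le N$ and
\[
n:=\lfloor\log_2N\rfloor,\qquad b_k:=N2^{-k}.
\]
We write $O_{\mathbb P}(1)$ for a tight sequence. ``With high probability'' means with probability tending to $1$.

Identify the $i$-th specimen with the interval $[i-1,i)$. Cutting $[0,M)$ repeatedly into halves as above, down to single specimens, produces a tree $\mathcal T_M$ of intervals, which we call \emph{groups}. The root has depth $0$. Let $I_B$ be the indicator that the group $B$ is contaminated. A contaminated group of size at least $2$ causes a test of its left half, and a contaminated left half causes a test of its sibling. Hence
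\begin{equation}
T(M)=1+\sum_{B\in\mathcal T_M}w(B)I_B,\qquad
w(B):=\mathbf 1\{|B|\ge2\}+\mathbf 1\{B\text{ is a left half}\}.
\label{T}
\end{equation}

If $2^k\le M$, there are $2^k$ groups of depth $k$, each of size $\lfloor M2^{-k}\rfloor$ or $\lceil M2^{-k}\rceil$. Thus, for $M\in\mathcal H$, the groups of depth less than $n$ have size at least $2$, those of depth $n$ have size at most $4$, and no depth exceeds $n+2$.

When a group of size at least $2$ grows by one, exactly one of its halves grows by one. So $\mathcal T_{M+1}$ arises from $\mathcal T_M$ by splitting one leaf, enlarging its ancestors, and shifting everything to its right. If the new specimen were inserted at that leaf, \eqref{T} could not decrease, and this proves $T(M)\le_{st}T(M+1)$. When the new specimen is appended at the end, the shift produces the oscillations.

We encode the cuts by increasing homeomorphisms $\Phi_M:[0,1]\to[0,M]$, where $\Phi_1(x):=x$ and
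\[
\Phi_M(x):=\begin{cases}
\Phi_{\lfloor M/2\rfloor}(2x),&x\le1/2,\\
\lfloor M/2\rfloor+\Phi_{\lceil M/2\rceil}(2x-1),&x\ge1/2.
\end{cases}
\]
For $2^k\le M$, the groups of depth $k$ are the images of the dyadic intervals of length $2^{-k}$. In particular, the group of depth $k\ge1$ containing $y$ is a left half exactly when the $k$-th binary digit of $\Phi_M^{-1}(y)$ is $0$. For $M\in\mathcal H$ the map $\Phi_M$ is piecewise linear, with slopes at most $2^{n+2}\le4N$.

\medskip

\textbf{Lemma 1.} For every $M\ge1$,
\begin{equation}
0\le\Phi_{M+1}-\Phi_M\le1.
\label{L1a}
\end{equation}
Also, let $D,m\ge0$ be integers with $2^D\le M$, and let $s=m2^{-D}$. Then
\begin{equation}
|\Phi_M(x+s)-\Phi_M(x)-Ms|\le\log_2(m+1)\qquad\text{whenever } 0\le x\le x+s\le1.
\label{L1b}
\end{equation}

\smallskip

\textit{Proof}. We have $\Phi_2(x)-\Phi_1(x)=x$. For $M\ge2$ put $b=\lfloor M/2\rfloor$. On one half of $[0,1]$ the difference $\Phi_{M+1}-\Phi_M$ is a rescaled copy of $\Phi_{b+1}-\Phi_b$, and on the other half it is identically $0$ or identically $1$. This gives \eqref{L1a} by induction.

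For \eqref{L1b}, first let $m=1$; we may assume $D\ge1$. Then
\[
\Phi_M(x+2^{-D})-\Phi_M(x)=b-\Phi_b(x')+\Phi_{b'}(x')
\]
for some $x'\in[0,1]$, where $b,b'$ are the sizes of two consecutive groups of depth $D$. By \eqref{L1a} this number lies between $b$ and $b'$, hence within $1$ of $M2^{-D}$. A general $s$ is a sum of at most $\log_2(m+1)$ numbers $2^{-D'}$ with $0\le D'\le D$, and the errors add.
\hfill$\blacksquare$

\medskip

Taking $x=0$ and $D=n$ in \eqref{L1b} and using monotonicity, we get
\begin{equation}
\Phi_M^{-1}(y)=\frac yM+O\left(n2^{-n}\right),\qquad M\in\mathcal H,\quad 0\le y\le M.
\label{inv}
\end{equation}

\subsection{Asymptotics of the set of values when $\beta=1$}
By \eqref{inv}, changing $M$ essentially dilates the positions of all contaminated specimens by a common factor. We therefore need to know when a random line meets a product of thin sets. The next lemma is a variant of the energy argument in Kaufman's proof \cite{Ka} of Marstrand's projection theorem.

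\medskip

\textbf{Lemma 2.} Let $K\ge1$ be an integer and let $0<\alpha\le1$ satisfy $K(1-\alpha)<1$. Let $f$ be a probability density on $\mathbb R/\mathbb Z$ with $\int_If\le A|I|^\alpha$ for every arc $I$. Let $Y,u$ be independent and uniform on $[0,1)^K$, and let $R\ge2$. Then, with probability $1-O(R^{-1}\ln R)$, there is a $\tau\in[0,R]$ such that $f(Y_j-\tau u_j)>0$ for all $j$. The implied constant depends only on $A,\alpha,K$.

\smallskip

\textit{Proof}. Put $S:=R^{-1}\int_0^R\prod_jf(Y_j-\tau u_j)\,d\tau$, so that $\mathbb E[S]=1$. For $t=|\tau-\tau'|>0$,
\[
\mathbb E\left[f(Y_j-\tau u_j)f(Y_j-\tau'u_j)\right]=\int_0^1f(y)\,\frac1t\int_0^tf(y+v)\,dv\,dy=:c(t).
\]
We have $c(t)\le At^{\alpha-1}$ for $t\le1$, and $c(t)\le1+1/t$ for $t\ge1$. Since $K(1-\alpha)<1$,
\[
\mathbb P\{S=0\}\le\mathbb V[S]\le\frac2R\int_0^R\left(c(t)^K-1\right)_+dt=O\left(\frac{\ln R}R\right).
\]
\hfill$\blacksquare$

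\medskip

Let $h(\delta):=-\delta\log_2\delta-(1-\delta)\log_2(1-\delta)$. For $K\ge1$ define $\delta_K\in[0,1/2)$ and $c_K$ by
\[
h(\delta_K)=1-\frac1K,\qquad c_K:=K\left(\frac12-\delta_K\right),
\]
and put $c_0:=0$.

\medskip

\textbf{Proposition 1.} Suppose that $p\sim a/N$, that $H=o(N)$, and that $\ln H/\ln N\to\gamma\in[0,1]$. Let $K:=\xi_1+\cdots+\xi_N$. Then the Hausdorff distance between
\[
\left\{\frac{T(M)}{\log_2N}:M\in\mathcal H\right\}\qquad\text{and}\qquad
\left[\frac{3K}2-\gamma c_K,\ \frac{3K}2+\gamma c_K\right]
\]
tends to $0$ in probability.

\smallskip

\textit{Proof}. With high probability the added specimens are clean. Since $K$ is tight, we may condition on its value. The case $K=0$ is trivial, so fix $K\ge1$. Up to an event of probability $O(1/N)$, we may take the contaminated specimens to be those containing the points $Nu_1,\ldots,Nu_K$, where the $u_j$ are independent and uniform on $[0,1)$. Put
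\[
x_j(M):=\Phi_M^{-1}(Nu_j),\qquad g:=\lceil n^{1/4}\rceil,\qquad m:=\lfloor\log_2H\rfloor,
\]
\[
n_1:=\min\{n,m+g\}=\gamma n+o(n),\qquad n_0:=n-n_1.
\]

\emph{Step 1: reduction to digits.} With high probability $|u_i-u_j|>2^{2-g}$ for all $i\ne j$. Then, for every $M\in\mathcal H$, no group of depth at least $g$ contains two contaminated specimens, and \eqref{T} gives
\begin{equation}
T(M)=Kn+\#\{(j,k):k\le n,\ \text{the $k$-th digit of $x_j(M)$ is }0\}+O(g).
\label{dig}
\end{equation}
The groups of depth $n$ have size at most $4$. Hence, for fixed $M$, any event concerning these $Kn$ digits has at most $4^K$ times the probability that it has for fair coin tosses.

By \eqref{L1a}, the first $n_0$ digits of $x_j(M)$ are the same for all $M\in\mathcal H$, unless $n_0>0$ and $Nu_j$ lies within $H$ of an endpoint of a group of depth $n_0$ in $\mathcal T_N$. This exception has probability $O(2^{-g})$. By the comparison with coin tosses, with high probability these $Kn_0$ digits include $Kn_0/2+O(n^{2/3})$ zeros.

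Let $\delta(M)$ be the proportion of zeros among the remaining $Kn_1$ digits. We have shown that, with high probability and uniformly in $M\in\mathcal H$,
\begin{equation}
\frac{T(M)}{\log_2N}=\frac{3K}2+\gamma K\left(\delta(M)-\frac12\right)+o(1).
\label{red}
\end{equation}
This settles the case $\gamma=0$. From now on $\gamma>0$.

\emph{Step 2: no value lies outside the interval.} If $K=1$ there is nothing to prove, since $\delta_1=0$. Otherwise let $0<\delta<\delta_K$, so that $K(1-h(\delta))>1$. By Chernoff's bound and $H\le2^{n_1+1}$,
\[
\mathbb P\{\delta(M)\notin(\delta,1-\delta)\text{ for some }M\in\mathcal H\}
\le2^{n_1+2}\,4^K\,2^{-Kn_1(1-h(\delta))}\to0 .
\]

\emph{Step 3: every interior value is approached.} Fix a rational $\delta\in(\delta_K,1-\delta_K)$. It remains to find, with high probability, an $M\in\mathcal H$ with $\delta(M)=\delta+o(1)$. We construct $M$ one block of digits at a time.

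Choose $v$ such that $\delta v$ is an integer and $\binom v{\delta v}=2^{\alpha v}$ with $K(1-\alpha)<1$. This is possible because $\alpha\to h(\delta)$ as $v\to\infty$. Put $\ell:=vg^2$. Let $G\subset\mathbb R/\mathbb Z$ consist of the points whose first $\ell$ digits form $g^2$ consecutive words of length $v$, each with exactly $\delta v$ zeros. It is a union of $2^{\alpha\ell}$ dyadic intervals of length $2^{-\ell}$. Let $G^\circ$ be the union of their middle halves, and let $f$ be the uniform probability density on $G^\circ$.

A dyadic interval of length $2^{-iv}\ge2^{-\ell}$ has $f$-mass at most $2^{-\alpha iv}$, and $f\le2^{1+(1-\alpha)\ell}$. Hence $f$ satisfies the hypothesis of Lemma 2 with $A=2^{v+1}$, which does not depend on $N$.

Set
\[
s_t:=n_0+\ell+3g+t(\ell+2g),\qquad t=0,1,\ldots,t^*,
\]
where $t^*$ is the largest index with $s_{t^*}\le n$. Let $u^{(t)}$ be the vector $u$ with each coordinate truncated to $s_t-g$ digits. Starting from $z_0:=1$, we define numbers $z_t$, each a function of $u^{(t)}$. Say that stage $t<t^*$ \emph{succeeds} if there is a $\tau\in[0,2^g]$ for which all the numbers
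\[
(2^{s_t}z_t-\tau)\,u_j^{(t+1)},\qquad j=1,\ldots,K,
\]
lie within $2^{-\ell-3}$ of $G^\circ$ modulo $1$. In that case choose such a $\tau$ as a function of $u^{(t+1)}$; otherwise take $\tau=0$. Put $z_{t+1}:=z_t-2^{-s_t}\tau$. Since $n_0\ge n-m-g$, we always have
\begin{equation}
0\le1-z_t\le2^{1+g-s_0}\le2^{2-\ell-g}\,H/N .
\label{z}
\end{equation}

Given $u^{(t)}$, the variables $2^{s_t}z_tu_j$ are independent and uniform on intervals of length at least $2^{g-1}$. So their vector $Y$ of fractional parts is conditionally within $O(2^{-g})$ of uniform in total variation. Consider the following event, which is determined by $(Y,u^{(t)})$:
\[
\text{for some $\tau\in[0,2^g]$, all the $Y_j-\tau u_j^{(t)}$ lie within $2^{2g-s_t}$ of $G^\circ$}.
\]
If $Y$ were uniform and independent of $u$, this event would have probability $1-O(g2^{-g})$ by Lemma 2. Hence the same bound holds for the actual $Y$. Moreover, $2^{2g-s_t}\le2^{-\ell-g}$ and
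\[
(2^{s_t}z_t-\tau)\,u_j^{(t+1)}=Y_j-\tau u_j^{(t)}+O\left(2^{-\ell-g}\right)\pmod 1 .
\]
Thus, for large $N$, the event implies that stage $t$ succeeds. Since $ng2^{-g}\to0$, with high probability all stages succeed.

Assume that they do, and put $z:=z_{t^*}$ and $M:=\lfloor N/z\rfloor$. By \eqref{z}, $M\in\mathcal H$, and by \eqref{inv}, $x_j(M)=zu_j+O(n2^{-n})$. For $t<t^*$, each of the quantities $n2^{-n}$, $|z-z_{t+1}|$ and $|u_j-u_j^{(t+1)}|$ is $O(2^{-s_t-\ell-g})$. Therefore
\[
2^{s_t}x_j(M)=2^{s_t}z_{t+1}u_j^{(t+1)}+O\left(2^{-\ell-g}\right).
\]
Modulo $1$, this point is at distance less than $2^{-\ell-2}$ from $G^\circ$, so it lies in $G$. In other words, the proportion of zeros among the digits $s_t+1,\ldots,s_t+\ell$ of $x_j(M)$ is exactly $\delta$. These blocks cover all but $O(\ell+ng/\ell)=o(n)$ of the positions $n_0+1,\ldots,n$. Hence $\delta(M)=\delta+o(1)$, and \eqref{red} completes the proof.
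\hfill$\blacksquare$

\medskip

\textbf{Remark 1.} For $\gamma=1$ and $K=1,2,3$ the intervals are $[1,2]$ and, approximately, $[2.22,3.78]$ and $[3.52,5.48]$. Their positive length is due to the saved test. If both halves of a contaminated group were always tested, \eqref{dig} would read $T(M)=2Kn+O(g)$. The elementary case $H=1$ gives the limit law asked for in \cite{P2}: $T(N)/\ln N$ converges in distribution to $3/(2\ln2)$ times a Poisson variable of mean $a$.

\subsection{Asymptotics of the variance of the increments when $0<\beta<1$}
For the rest of the paper we assume that
\begin{equation}
p\sim\frac a{N^\beta},\qquad a>0,\quad0<\beta<1,\qquad H\le\frac N{(\ln N)^4}.
\label{ass}
\end{equation}

\medskip

\textbf{Proposition 2.} Under \eqref{ass}, uniformly over $M,M'\in\mathcal H$ with $d:=M'-M\ge1$,
\begin{equation}
\mathbb V[T(M')-T(M)]=\frac{Np}2\log_2\min\left\{d,\frac1p\right\}+O(Np).
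\label{var}
\end{equation}

\smallskip

\textit{Proof}. \emph{Step 1: linearization.} For a group $B$ of size $b$ write
\[
I_B-\mathbb E[I_B]=q^{b-1}\sum_{i\in B}(\xi_i-p)+R_B ,
\]
where $i$ runs over the specimens in $B$. For such $i$ we have $\mathrm{Cov}(I_B,\xi_i)=pq^b$. So $R_B$ is uncorrelated with every $\xi_i$, and
\[
\mathbb V[R_B]=q^b\left(1-q^b-bpq^{b-1}\right)\le(pb)^2e^{-pb}.
\]
The groups of depth $k$ are disjoint, there are at most $2^k$ of them, and their sizes lie between $b_k/2$ and $O(b_k)$. Hence the sum of $w(B)R_B$ over these groups has variance $O(Np\cdot pb_ke^{-pb_k/2})$. Summing the standard deviations over $k$ shows that $\sum_Bw(B)R_B$ has variance $O(Np)$.

Define
\[
f_M(y):=\sum_{B\in\mathcal T_M,\ B\ni y}w(B)q^{|B|-1},\qquad
\langle f,f'\rangle:=\frac1N\int_0^Nff',\qquad\|f\|^2:=\langle f,f\rangle .
\]
Since $f_M=O(n)$, the specimens beyond the $N$-th contribute $O(pHn^2)=O(Np)$ to the variance of the linear part. Therefore
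\begin{equation}
\mathbb V[T(M')-T(M)]=Npq\,\|f_{M'}-f_M\|^2+O(Np).
\label{lin}
\end{equation}

\emph{Step 2: decomposition by depth.} For $1\le k<n$ let $w_{k,M}(y)$ be the weight $w(B)$ of the group of depth $k$ containing $y$. Let $w_{n,M}(y)\le6$ be the total weight of the groups of depth at least $n$ containing $y$. Let $\phi_{k,M}$ be $w_{k,M}$ minus its average over $[0,M)$.

Let $r_k(x)$ be $1$ or $-1$ according as the $k$-th digit of $x$ is $0$ or $1$, and put $\rho_{k,M}:=r_k\circ\Phi_M^{-1}$. For $k<n$ we have $w_{k,M}=(3+\rho_{k,M})/2$. Since the sizes of siblings differ by at most $1$,
\begin{equation}
\phi_{k,M}=\tfrac12\rho_{k,M}+O(1/b_k),\qquad k<n.
\label{rho}
\end{equation}

Let $0\le l<k\le n$. The integral of $w_{k,M}$ over a group of depth $l$ depends only on $l$, $k$ and the size of the group. It changes by $O(1)$ when this size increases by one, because only one subgroup of depth $k-1$ is then altered. The sizes of the groups of depth $l$ differ by at most $1$, so each of these integrals is within $O(1)$ of $2^{-l}\int_0^Mw_{k,M}$. It follows that
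\begin{equation}
\int_B\phi_{k,M}=O(1)\qquad\text{for every $B\in\mathcal T_M$ of depth less than }k.
\label{bal}
\end{equation}
The case $l=0$ also shows that the averages of $w_{k,M}$ and $w_{k,M'}$ differ by $O(H/N)$.

Put $\lambda_k:=q^{b_k}$. For each group $B$ counted in $w_{k,M}$ we have $q^{|B|-1}=\lambda_k+O(p+H/N)$. The root contributes only $q^{M-1}$ to $f_M$. Since $p+H/N=O(n^{-4})$, we obtain, uniformly on $[0,N)$,
\begin{equation}
f_{M'}-f_M=\sum_{k=1}^n\lambda_k\Delta_k+O(n^{-3}),\qquad\Delta_k:=\phi_{k,M'}-\phi_{k,M}.
\label{dec}
\end{equation}

\emph{Step 3: different depths.} We claim that for $M_1,M_2\in\{M,M'\}$,
\begin{equation}
\langle\phi_{j,M_1},\phi_{k,M_2}\rangle=O\left(2^{-|j-k|/2}\right).
\label{orth}
\end{equation}
We may assume $k<j$. The function $\phi_{k,M_2}$ is bounded, and it is constant on each of at most $2^k$ intervals $I$ of length $O(b_k)$ that partition $[0,N)$. Consider the maximal groups of $\mathcal T_{M_1}$ of depth less than $j$ contained in $I$. There are at most two of each depth, their depths are at least $k-O(1)$, and they cover $I$ up to length $O(b_j)$. By \eqref{bal}, $\int_I\phi_{j,M_1}=O(j-k+b_j)$. As $b_j\ge1$, the inner product is $O((j-k+1)2^{k-j})$, which proves \eqref{orth}.

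Within a single tree, $\phi_{k,M_1}$ is constant on the groups of depth $k$. Hence \eqref{bal} and \eqref{rho} give
\begin{equation}
\langle\phi_{j,M_1},\phi_{k,M_1}\rangle=\tfrac14\mathbf 1\{j=k\}+O\left(1/b_k+H/N\right),\qquad k\le j,
\label{same}
\end{equation}
the case $k=n$ being trivial because $b_n<2$. The sum of these errors over all $k\le j\le n$ is $O(1)$.

\emph{Step 4: groups larger than $d$.} By \eqref{L1a}, corresponding cuts of the two trees are at distance at most $d$. So $\rho_{k,M}$ and $\rho_{k,M'}$ differ on a set of measure at most $2^kd$, and $\|\Delta_k\|^2=O(d/b_k)$; again this is trivial for $k=n$. Taking the geometric mean of \eqref{orth} and the Cauchy--Schwarz bound, we get
\[
\langle\Delta_j,\Delta_k\rangle=O\left(2^{-|j-k|/4}(d/b_k)^{1/4}\right).
\]
Hence the pairs $(j,k)$ with $\max\{b_j,b_k\}>d$ contribute $O(1)$ to $\|\sum_k\lambda_k\Delta_k\|^2$.

\emph{Step 5: groups smaller than $d$.} Let $b_*:=\min\{b_j,b_k\}$ and $b^*:=\max\{b_j,b_k\}$, and suppose $b^*\le d$. We claim that
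\begin{equation}
\langle\phi_{j,M},\phi_{k,M'}\rangle=O\left(2^{|j-k|}\left(b_*^{-1/2}+\frac HN+\frac{b_*}d\right)\right).
\label{cross}
\end{equation}
This is trivial if $\max\{j,k\}=n$, so let $j,k<n$. We construct a translation which nearly preserves $\rho_{k,M'}$ and nearly reverses the sign of $\rho_{j,M}$.

Put $D:=\min\{j-1,\,k-1,\,\lceil\log_2d\rceil\}$. Let $s=m2^{-D}$ be the largest multiple of $2^{-D}$ with $ds\le M2^{-j}$, and put $t:=M's$. Then $m\le4b_j$, $s+2^{-j}\le3b_j/d$, and
\[
0\le M(s+2^{-j})-t=M2^{-j}-ds\le d2^{-D}\le1+2b^*H/N .
\]
Put $\eta:=\log_2(4b^*+1)+1+2b^*H/N$. If $y=\Phi_M(x)=\Phi_{M'}(x')$, then \eqref{L1b} yields
\[
|\Phi_M(x+s+2^{-j})-(y+t)|\le\eta,\qquad|\Phi_{M'}(x'+s)-(y+t)|\le\eta,
\]
provided that the shifted arguments lie in $[0,1)$. Now $s$ is a period of both $r_j$ and $r_k$, while a shift by $2^{-j}$ reverses the sign of $r_j$. Consequently $F:=\rho_{j,M}\,\rho_{k,M'}$ satisfies
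\[
F(y+t)=-F(y)
\]
for all $y\in[0,N)$ outside two exceptional sets.

The first consists of the $y$ for which a shifted argument leaves $[0,1)$, or $y+t\ge N$. By the bound on the slopes, its measure is $O(Nb^*/d)$. The second consists of the $y$ for which $y+t$ is within $\eta$ of a jump of $\rho_{j,M}$ or of $\rho_{k,M'}$. Its measure is $O(N\eta/b_*)$. Since also $t=O(Nb^*/d)$, integration gives
\[
\frac1N\int_0^NF=O\left(\frac\eta{b_*}+\frac{b^*}d\right).
\]
Together with \eqref{rho} and $b^*=2^{|j-k|}b_*$, this proves \eqref{cross}.

The geometric mean of \eqref{orth} and \eqref{cross}, with weights $3/4$ and $1/4$, gives
\[
\langle\phi_{j,M},\phi_{k,M'}\rangle=O\left(2^{-|j-k|/8}\left(b_*^{-1/8}+n^{-1}+(b_*/d)^{1/4}\right)\right).
\]
The sum of these bounds over all pairs with $b^*\le d$ is $O(1)$.

\emph{Step 6: conclusion.} By \eqref{dec}, \eqref{same} and Steps 4 and 5,
\[
\|f_{M'}-f_M\|^2=\frac12\sum_{k\le n,\ b_k\le d}q^{2b_k}+O(1).
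\]
The terms with $b_k\le1/p$ equal $1-O(pb_k)$, and the others have a bounded sum. So the last sum is $\log_2\min\{d,1/p\}+O(1)$. Formula \eqref{var} now follows from \eqref{lin}, since $pn\to0$.
\hfill$\blacksquare$

\subsection{Asymptotics of the extremes when $0<\beta<1$}
We first treat Gaussian vectors. Write $\ln_+x:=\ln\max\{x,1\}$. Part (i) of the next lemma is the one-dimensional case of \cite[Theorem 1.2]{DRZ}, whose assumptions (A.0) and (A.1) follow from \eqref{cov}. Part (ii) is of the same type as results in \cite{ADH}. We prove it by Slepian's inequality and the usual truncated second moment method, with a comparison field modeled on that of \cite{BZ}.

\medskip

\textbf{Lemma 3.} Let $H\to\infty$, and let $(Z_0,\ldots,Z_{H-1})$ be a centered Gaussian vector such that, uniformly in $k,l$,
\begin{equation}
\mathrm{Cov}(Z_k,Z_l)=\left(L-\ln_+|k-l|\right)_++O(1).
\label{cov}
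\end{equation}
(i) If $L=\ln H+O(1)$, then
\[
\max_kZ_k=\sqrt2\left(\ln H-\frac34\ln\ln H\right)+O_{\mathbb P}(1).
\]
(ii) If $1+\varepsilon\le(\ln H)/L\le1/\varepsilon$ for a fixed $\varepsilon>0$, then
\[
\max_kZ_k=u_0+O_{\mathbb P}(1),\qquad u_0:=\sqrt{\frac{2L}{\ln H}}\left(\ln H-\frac14\ln\ln H\right).
\]

\smallskip

\textit{Proof of} (ii). The ratio $\theta:=u_0/L$ is bounded, and $\liminf\theta>\sqrt2$. Let $\zeta$ be standard normal. For $\sigma^2=L+O(1)$ and any fixed real $x$, the Gaussian tail estimate gives, for large $H$,
\begin{equation}
H\,\mathbb P\{\sigma\zeta\ge u_0+x\}\asymp e^{-\theta x},
\label{tail}
\end{equation}
with constants independent of $x$. A union bound now gives the upper estimate.

For the lower estimate put $m:=\lfloor L\rfloor$. Let $\eta_1,\ldots,\eta_m$ be independent stationary centered Gaussian sequences, where $\eta_j$ has the triangular covariance $(1-|k|e^{-j})_+$. Put $S_j:=\eta_1+\cdots+\eta_j$. We first show that, for every fixed integer $Q\ge1$,
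\begin{equation}
\max_{0\le k<H/Q}S_m(k)\ge u_0-O_{\mathbb P}(1).
\label{low}
\end{equation}
Fix $\theta'>\sqrt2$ and $c>0$ with $\theta'+c<\liminf\theta$. For $x>0$ let
\[
E_k:=\{S_m(k)\ge u_0-x,\ \text{ and }\ S_j(k)\ge\theta'j\ \text{ for }j_0\le j\le m\}.
\]
Given any value of $S_m(k)$ that is at least $u_0-x$, the variable $S_j(k)$ is normal, with variance at most $j$ and, for large $H$, mean at least $(\theta'+c)j$. Choose $j_0$ so that $\sum_{j\ge j_0}e^{-c^2j/2}\le1/2$. Then $\mathbb P(E_k)\ge\frac12\mathbb P\{S_m(k)\ge u_0-x\}$. By \eqref{tail}, the number $U$ of indices $0\le k<H/Q$ for which $E_k$ occurs satisfies $\mathbb E[U]\asymp e^{\theta x}$.

If $|k-l|\ge e^m$, then $E_k$ and $E_l$ are independent. If $e^j\le|k-l|<e^{j+1}$ with $j_0\le j<m$, then $S_j(l)$ is independent of $E_k$, so that
\[
\mathbb P(E_k\cap E_l)\le\mathbb P(E_k)\,e^{-(\theta')^2j/2}.
\]
Since $(\theta')^2>2$, summation over $l$ gives $\mathbb V[U]=O(\mathbb E[U])$, with a constant independent of $x$. Hence $\mathbb P\{U=0\}=O(e^{-\theta x})$, which proves \eqref{low}.

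It remains to compare $Z$ with $S_m$. For an integer $k\ge1$ put $\chi(k):=(L-\ln k)_+$. There is a constant $C>0$ such that the correlations of $Z$ at lag $k$ are at most $(\chi(k)+C)/L$, while the covariance of $S_m$ at lag $k$ is at least $\chi(k)-C$. Take $A:=3C$ and $Q:=\lceil e^A\rceil$, and let $\zeta$ be independent of $S_m$. The sequence $(S_m(k)+\sqrt A\,\zeta)/\sqrt{m+A}$ has unit variance. For large $L$ its correlation at lag $k$ is at least
\[
\frac{\chi(k)+2C}{L+A}\ge\frac{(\chi(k)-A)_++C}L\ge\frac{\chi(Qk)+C}L .
\]
By Slepian's inequality \cite{Sl}, its maximum over $0\le k<H/Q$ is stochastically dominated by that of $Z_{Qk}/\sqrt{\mathbb V[Z_{Qk}]}$. Finally, $\mathbb V[Z_{Qk}]/(m+A)=1+O(1/L)$ and $u_0=O(L)$. So \eqref{low} yields $\max_kZ_k\ge u_0-O_{\mathbb P}(1)$.
\hfill$\blacksquare$

\medskip

We also need the following case of \cite[Proposition 2.1]{CCK}. Let $Y_1,\ldots,Y_J$ be independent centered random vectors in $\mathbb R^H$, where $J\ge4$ and $H\ge3$, and put $S:=J^{-1/2}\sum_cY_c$. Suppose that every coordinate of $S$ has variance at least $1$. Suppose also that, for some $\Gamma\ge1$, every coordinate $Y$ of every $Y_c$ satisfies
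\begin{equation}
\mathbb E|Y|^3\le\Gamma,\qquad\mathbb E|Y|^4\le\Gamma^2,\qquad\mathbb E\,e^{|Y|/\Gamma}\le2 .
\label{mom}
\end{equation}
If $Z$ is a centered Gaussian vector with the same covariance as $S$, then
\begin{equation}
\sup_x\left|\mathbb P\left\{\max_kS_k\le x\right\}-\mathbb P\left\{\max_kZ_k\le x\right\}\right|
\le C\left(\frac{\Gamma^2\ln^7(HJ)}J\right)^{1/6},
\label{cck}
\end{equation}
where $C$ is an absolute constant.

Put $X(M):=T(M)-\mathbb E[T(M)]$. A bar will denote the average over $M\in\mathcal H$.

\medskip

\textbf{Proposition 3.} Assume \eqref{ass}, and let $\Xi$ be either of the quantities
\[
\max_{M\in\mathcal H}X(M)-\overline X,\qquad\overline X-\min_{M\in\mathcal H}X(M).
\]
(i) If $H\to\infty$ and $H=O(1/p)$, then
\begin{equation}
\Xi=\sqrt{\frac{Np}{2\ln2}}\left(\ln H-\frac34\ln\ln H+O_{\mathbb P}(1)\right),
\label{short}
\end{equation}
and the same holds with $T$ in place of $X$.

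\noindent(ii) If $H\ge N^{\beta+\varepsilon}$ for a fixed $\varepsilon>0$, then
\begin{equation}
\Xi=\sqrt{\frac{Np}{2\ln2}\cdot\frac{\ln(1/p)}{\ln H}}\left(\ln H-\frac14\ln\ln H+O_{\mathbb P}(1)\right).
\label{long}
\end{equation}

\smallskip

\textit{Proof}. Set
\[
\kappa^2:=\frac{Np}{4\ln2},\qquad L:=\ln\min\{H,1/p\},\qquad\varphi(M):=\frac{X(M)-\overline X}\kappa .
\]
By Proposition 2, for all $M,M'\in\mathcal H$,
\[
V(M,M'):=\tfrac12\mathbb V[\varphi(M)-\varphi(M')]=L-\left(L-\ln_+|M-M'|\right)_++O(1).
\]
The sum of $(L-\ln_+|M-M'|)_+$ over $M'$ is $O(e^L)=O(H)$. Hence the average $V(M)$ of $V(M,M')$ over $M'$ is $L+O(1)$. Since $\overline\varphi=0$, polarization gives
\begin{align}
\mathrm{Cov}(\varphi(M),\varphi(M'))&=V(M)+V(M')-\overline V-V(M,M')\nonumber\\
&=\left(L-\ln_+|M-M'|\right)_++O(1).
\label{field}
\end{align}

Next we approximate $\varphi$ by a sum of independent vectors. Partition $[0,2N)$ into $J:=\lfloor(Np)^{1/4}\rfloor$ intervals, called cells, with integer endpoints and lengths at most $3N/J$. Let $X_c(M)$ be the sum of $w(B)(I_B-\mathbb E[I_B])$ over the groups $B\in\mathcal T_M$ contained in the $c$-th cell, and put
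\[
Y_c(M):=\frac{\sqrt J}\kappa\left(X_c(M)-\overline{X_c}\right),\qquad S:=J^{-1/2}\sum_cY_c .
\]
The vectors $Y_c$ are independent and centered. For each $M$, only $O(nJ)$ groups are contained in no cell. Therefore, deterministically,
\begin{equation}
\max_{M\in\mathcal H}|S(M)-\varphi(M)|=O\left(n(Np)^{-1/4}\right).
\label{app}
\end{equation}
Since $Np\sim aN^{1-\beta}$, the vector $S$ also satisfies \eqref{field}. In both cases $L\to\infty$, so its variances eventually exceed $1$.

Changing one $\xi_i$ changes $Y:=Y_c(M)$ by at most $\omega:=4(n+3)\sqrt J/\kappa$, which tends to $0$. Reveal the specimens of the cell one at a time. The resulting martingale differences of $Y$ have the form $a_i(\xi_i-p)$, where $a_i$ is predictable and $|a_i|\le\omega$. Since $\mathbb E\,e^{x(\xi_i-p)}\le e^{px^2}$ for $|x|\le1$,
\[
\mathbb E\,e^{\pm Y/n}\le\exp\left(\frac{3Np\,\omega^2}{Jn^2}\right)=O(1).
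\]
Thus \eqref{mom} holds with $\Gamma=O(n^3)$, and the right-hand side of \eqref{cck} tends to $0$. The same is true for $-S$. Formulas \eqref{short} and \eqref{long} now follow from \eqref{app}, \eqref{cck} and Lemma 3.

Finally, $\mathbb E[T(M)]=1+\sum_Bw(B)(1-q^{|B|})$. In passing from $M$ to $M+1$, one leaf is split and $O(n)$ groups grow by one, so the mean changes by $O(np)$. In case (i) it therefore varies by $O(n)=o(\sqrt{Np})$ over $\mathcal H$, and $X$ may be replaced by $T$.
\hfill$\blacksquare$

\medskip

We can now say by how much the monotonicity of $T$ fails.

\medskip

\textbf{Proposition 3A.} Suppose that $p\sim aN^{-\beta}$ with $0<\beta<1$, that $H\to\infty$, and that $H=O(1/p)$. Then
\begin{equation}
\max_{N\le M<M'<N+H}\left[T(M)-T(M')\right]=\sqrt{\frac{2Np}{\ln2}}\left(\ln H-\frac34\ln\ln H+O_{\mathbb P}(1)\right).
\label{drop}
\end{equation}

\smallskip

\textit{Proof}. The left-hand side is at most $\max_{\mathcal H}T-\min_{\mathcal H}T$, so the upper estimate follows from \eqref{short}.

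For the lower estimate, split $\mathcal H$ into two halves. By \eqref{field}, the average of $\varphi$ over either half has bounded variance. Since the mean of $T$ varies by only $O(n)$, the averages of $T$ over the two halves differ by $O_{\mathbb P}(\sqrt{Np})$. Now apply Proposition 3(i) to the maximum of $T$ over the first half and to its minimum over the second. Halving $H$, and replacing $N$ by $N+\lfloor H/2\rfloor$, changes the main term of \eqref{short} by only $O(\sqrt{Np})$.
\hfill$\blacksquare$

\medskip

\textbf{Remark 2.} The two regimes fit together. As $K\to\infty$ we have $c_K\sim\sqrt{K\ln2/2}$. So the range $2c_K\log_2H$ given by Proposition 1 behaves like $\sqrt{2K/\ln2}\,\ln H$, which is the leading term of \eqref{drop} with $K$ in place of $Np$.

\medskip

We close with a case that our estimates do not reach.

\medskip

\textbf{Open Question.} Let $p\in(0,1)$ be fixed. Is
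\[
\limsup_{N\to\infty}\frac{T(N)-\mathbb E[T(N)]}{\sqrt{N\ln N}}
\]
almost surely a positive constant, and if so, which one? Formula \eqref{long}, read formally at $\beta=0$, suggests that it is. In that case $T(N)$ would obey the central limit theorem of \cite{P1} but not the law of the iterated logarithm.

\begin{thebibliography}{99}

\bibitem{AJS} M. Aldridge, O. Johnson and J. Scarlett, Group testing: an information theory perspective, \emph{Found. Trends Commun. Inf. Theory} 15 (2019); arXiv:1902.06002.

\bibitem{ADH} L.-P. Arguin, G. Dubach and L. Hartung, Maxima of a random model of the Riemann zeta function over intervals of varying length, arXiv:2103.04817.

\bibitem{B} M. Bramson, Maximal displacement of branching Brownian motion, \emph{Comm. Pure Appl. Math.} 31 (1978), 531--581.

\bibitem{BZ} M. Bramson and O. Zeitouni, Tightness of the recentered maximum of the two-dimensional discrete Gaussian free field, \emph{Comm. Pure Appl. Math.} 65 (2012), 1--20.

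\bibitem{CCK} V. Chernozhukov, D. Chetverikov and K. Kato, Central limit theorems and bootstrap in high dimensions, \emph{Ann. Probab.} 45 (2017); arXiv:1412.3661.

\bibitem{DRZ} J. Ding, R. Roy and O. Zeitouni, Convergence of the centered maximum of log-correlated Gaussian fields, \emph{Ann. Probab.} 45 (2017); arXiv:1503.04588.

\bibitem{Do} R. Dorfman, The detection of defective members of large populations, \emph{Ann. Math. Statist.} 14 (1943), 436--440.

\bibitem{FHK} Y. V. Fyodorov, G. A. Hiary and J. P. Keating, Freezing transition, characteristic polynomials of random matrices, and the Riemann zeta function, \emph{Phys. Rev. Lett.} 108 (2012), 170601.

\bibitem{Gi} E. N. Gilbert, A comparison of signalling alphabets, \emph{Bell System Tech. J.} 31 (1952), 504--522.

\bibitem{Ka} R. Kaufman, On Hausdorff dimension of projections, \emph{Mathematika} 15 (1968), 153--155.

\bibitem{P1} V. G. Papanicolaou, A binary search scheme for determining all contaminated specimens, arXiv:2007.11910.

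\bibitem{P2} V. G. Papanicolaou, Asymptotics related to a binary search scheme, arXiv:2409.14468.

\bibitem{SC} V. Skorniakov and U. \v{C}i\v{z}ikovien\.{e}, On the optimal pairwise group testing algorithm, arXiv:2207.10331.

\bibitem{Sl} D. Slepian, The one-sided barrier problem for Gaussian noise, \emph{Bell System Tech. J.} 41 (1962), 463--501.

\bibitem{SG} M. Sobel and P. A. Groll, Group testing to eliminate efficiently all defectives in a binomial sample, \emph{Bell System Tech. J.} 38 (1959), 1179--1252.

\bibitem{Va} R. R. Varshamov, Estimate of the number of signals in error correcting codes, \emph{Dokl. Akad. Nauk SSSR} 117 (1957), 739--741.

\bibitem{ZP} N. Zaman and N. Pippenger, Asymptotic analysis of optimal nested group-testing procedures, \emph{Probab. Engrg. Inform. Sci.} 30 (2016).

\end{thebibliography}

\end{document}
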